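# The least-control principle for near-optimal storage in deep threshold networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold neurons are the oldest model of neural computation, but the loss of a threshold network has zero gradient almost everywhere. Here, we prove that the least-control principle, with a small margin imposed on every plastic neuron, trains deep threshold networks with a Hebbian rule that is an exact gradient. We consider feedforward networks with Gaussian initial weights, a fixed number of outputs, a fixed random encoder of polylogarithmic depth, and $L$ plastic hidden layers of large width $n$. The depth may range from polylogarithmic to stretched-exponential in $n$. The inputs may be any unit vectors whose inner products are at most $1-2/n$ in absolute value.

For each labeling, with high probability, one gradient step fits $n^2L/\log^{10}(nL)$ examples without error. This is within a polylogarithmic factor of the capacity of the network. The same holds when the optimal controller is replaced by logarithmically many trials with a one-bit reward. For up to $n^{3/2}L/\log^{10}(nL)$ examples, we prove a multilayer perceptron convergence theorem: with high probability, for all labelings and presentation orders, each example is learned at its first presentation and never forgotten. Our results concern fitting the training set, not generalization.

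## 1 Introduction

Cortical neurons communicate through all-or-none events, and most of their synapses lie far from any teaching signal. For a single all-or-none neuron, the perceptron convergence theorem shows that a local rule is enough to learn [1]. Whether multilayer networks admit a comparable theorem is an old question [2]. Backpropagation does not apply to them, as infinitesimal changes of the weights almost never change the output. In practice, they are trained with surrogate derivatives [3] or constraint-satisfaction heuristics [4].

We study this question in its basic form. Given $N$ labeled inputs and a deep threshold network with prediction $\hat y(x,\theta)$, we wish to

$$\text{find }\theta\quad\text{s.t.}\quad \hat y(x_i,\theta)=y_i,\qquad i=1,\dots,N. \tag{1}$$

The problem tests credit assignment most severely when $N$ approaches the number of synapses, since training a few layers can then no longer suffice. Even the existence of solutions in this regime, a question of Baum [5], was established only in 2020 [6, 7]. The proofs construct the weights directly, and Vershynin [6] notes that his result leaves training unexplained.

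The least-control principle of Meulemans et al. [8] suggests a way forward. A controller first moves the network to a correct state, and the synapses then change so as to reduce the control required. The control is finite, so it can carry a neuron across its threshold. However, the theory in [8] assumes differentiability. Its guarantee that local minima solve the task also needs a rank condition which, at width $n$, forces $N\le n$ at every depth.

We show that the principle reaches much further. For randomly initialized feedforward threshold networks with a fixed random encoder and separated inputs (Assumption 1), it gives a local rule that

1. follows an exact gradient;
2. learns online, in one presentation and without forgetting, up to $n^{3/2}L$ examples;
3. fits up to $n^2L$ examples, about one per synapse, in one batch step;
4. retains this batch capacity when its only feedback is a one-bit reward.

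Both counts omit logarithmic factors. To our knowledge, these are the first guarantees for a local rule that trains threshold networks of growing depth close to their capacity.

## 2 The least-control principle for threshold networks

### 2.1 The principle

Let $\sigma(v)=\operatorname{sgn}(v)/\sqrt n$, with $\operatorname{sgn}0=1$, so that a layer of width $n$ emits a unit vector. An encoder, made of $D$ fixed layers $a\mapsto\sigma(Wa)$ of width $n$, maps an input $x\in\mathbb R^d$ to a code $a^0$. It is followed by $L$ hidden layers of width $n$ and an output layer of $m$ neurons:

$$\dot\phi^\ell=-\phi^\ell+W^\ell a^{\ell-1}+\psi^\ell,\qquad a^\ell=\sigma(\phi^\ell),\qquad \ell=1,\dots,L+1. \tag{2}$$

The plastic weights are $\theta=(W^1,\dots,W^{L+1})$, and $\psi$ is the control. The prediction $\hat y$ is $\operatorname{sgn}\phi^{L+1}$ at the free equilibrium, where $\psi=0$.

For a label $y\in\{\pm1\}^m$ and a margin $\kappa>0$, we define the least-control objective

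$$\mathcal H(\theta;x,y)=\min_{\phi,\psi}\tfrac12\|\psi\|^2\quad\text{s.t.}\quad\dot\phi=0,\quad y_j\phi^{L+1}_j\ge\kappa,\quad|\phi^\ell_j|\ge\kappa\ \ \text{for all }\ell,j. \tag{3}$$

This is the objective of [8] for a loss whose minimizers have the correct output and keep every neuron away from its threshold.

We call a choice $s$ of signs for all hidden neurons a *pattern*, and we set $s^{L+1}=y$. A pattern determines the activities $a^\ell=s^\ell/\sqrt n$ and the preactivations $z^\ell=W^\ell a^{\ell-1}$. The smallest control that realizes it is

$$\psi^\ell_j=s^\ell_j\,(\kappa-s^\ell_jz^\ell_j)_+. \tag{4}$$

Problem (3) is therefore a minimization over patterns. We mark its solution with $\star$. All proofs are given in Section S2.

**Proposition 1.** *The objective $\mathcal H(\cdot;x,y)$ is continuous. For almost every $\theta$, the optimal pattern is unique and*

$$-\nabla_{W^\ell}\mathcal H=\psi_\star^\ell\,(a_\star^{\ell-1})^\top.$$

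The first-order gradient of [8] thus survives the discontinuity. Given a batch $I\subseteq\{1,\dots,N\}$, we take a step of unit size, breaking any ties between optimal patterns arbitrarily:

$$W^\ell\leftarrow W^\ell+\sum_{i\in I}\psi_{\star i}^\ell\,(a_{\star i}^{\ell-1})^\top. \tag{5}$$

Each synapse multiplies its presynaptic activity by the control on its postsynaptic neuron.

### 2.2 Least control learns in one presentation and does not forget

We write $M=nL$ for the number of hidden plastic neurons, and $\Lambda=\log M$.

**Assumption 1.**

- *Size.* The number of outputs $m$ is fixed, $n\ge n_0(m)$, $L\ge\Lambda^3$ and $\Lambda\le n^{1/100}$.
- *Design.* The encoder depth is $D=\lceil\Lambda^3\rceil$ and the margin is $\kappa=2^{-25}/M$.
- *Weights.* The encoder weights and the initial weights $\theta_0$ are independent standard Gaussians.
- *Data.* The inputs are fixed unit vectors, in any dimension, with $|\langle x_i,x_{i'}\rangle|\le1-2/n$ for $i\ne i'$.

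The data condition is mild. Any set of distinct $\pm1$ strings of a common length below $n$ satisfies it, after appending a constant coordinate and normalizing.

**Theorem 2.** *Under Assumption 1, let $N\le n^{3/2}L/\Lambda^{10}$. With probability at least $1-1/M$, the following holds simultaneously for every labeling and every sequence of batches.*

1. *Once an example has been used in (5), the free network labels it correctly at all later times.*
2. *The weights converge. If each example is presented infinitely often, the limit satisfies $\mathcal H(\theta;x_i,y_i)=0$ for all $i$.*

In particular, online learning makes at most $N$ mistakes, even against an adversary who sees the weights before choosing the labeling and the order. Earlier examples never need to be replayed.

### 2.3 One least-control step solves the learning problem near capacity

When the labels are fixed in advance, the interference between examples largely cancels. This gains a further factor $\sqrt n$.

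**Theorem 3.** *Under Assumption 1, let $N\le n^2L/\Lambda^{10}$ and fix any labels. With probability at least $1-1/M$, the following holds for every $t\le N$. One step (5) from $\theta_0$ on the batch $\{1,\dots,t\}$ gives a free network that labels these $t$ examples correctly, with every plastic neuron at least $\kappa/2$ from its threshold.*

Taking $t=N$ solves (1). A classical counting argument [9] shows that little room is left.

**Proposition 4.** *Under Assumption 1, let $N\le M^2$ and fix the encoder and $\theta_0$. For all but a fraction $2^{-N/2}$ of labelings, every solution of (1) differs from $\theta_0$ in the incoming weights of more than $N/(10n\Lambda)$ neurons.*

At $N=\lceil11n^2L\Lambda\rceil$, most labelings therefore have no solution. At the largest $N$ allowed by Theorem 3, fitting a typical labeling requires changing $\Omega(L/\Lambda^{11})$ layers. In very deep networks, the rule is thus assigning credit far from the output.

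### 2.4 The least control is small and cheap to find

Although (3) ranges over $2^M$ patterns, very few of them matter.

**Proposition 5.** *Under Assumption 1, one can build a list of patterns from $x$ and the initial network, at an expected cost of $O(\Lambda^2)$ forward passes. The list has expected size $O(\Lambda^2)$. In the setting of Theorem 2 or 3, with probability at least $1-1/M$, every least control used has norm $O(\Lambda/M)$, and its pattern lies in the list of its input.*

The mechanism is as follows. For each input, order $\Lambda$ neurons lie within $O(\Lambda/M)$ of their threshold. Reversing one of them costs little, and the subsequent layers amplify the change until the output is nearly independent of its former value. One of these reversals gives the correct label.

Different inputs find their near-threshold neurons in different places. Each neuron is therefore controlled for only about $N/M$ examples, up to logarithmic factors, and it has $n$ synapses with which to store them. The proofs show that the exact optimum spreads its effort in this way, and that the Hebbian interference stays below the margin.

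## 3 Applications

### 3.1 Learning from a one-bit reward

Consider the following *trial-and-error controller*. It runs the free network and lists, in layer order, the hidden neurons with $|z|\le\tau/4$, where $\tau=\Theta(\Lambda/M)$ is specified in Section S1. In each trial it reverses one listed neuron, lets all others respond freely, and is told whether the output is correct. At the first success, it applies the control (4) of that pattern.

**Theorem 6.** *Under its assumptions, Theorem 3 remains true when (5) uses the trial-and-error controller. On the same event, each example needs $O(\Lambda)$ trials.*

This update is no longer the gradient of $\mathcal H$, but it requires neither feedback weights nor a backward pass.

### 3.2 Networks with few neurons or narrow layers

For large $N$, take $n=\lceil\sqrt N\log^4N\rceil$ and $L=\lceil\log^3N\rceil$. Theorem 3 then fits $N$ examples satisfying Assumption 1 with $O(\sqrt N\log^7N)$ neurons. Up to logarithms, this is the size that Baum [5] asked for, here reached by one Hebbian step.

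At the other extreme, take $n=\lceil(2\log N)^{100}\rceil$ and $L=N$. For inputs with the corresponding separation, Theorem 2 gives online learning without forgetting at polylogarithmic width. The number of plastic synapses is $N\operatorname{polylog}N$, so the online result is also near-optimal in this regime.

## 4 Discussion

**Minimal disturbance.** Correcting the neurons that are easiest to reverse is an old idea. It underlies the Madaline rules [10] and least-action learning [11]. Optimizing over hidden patterns was proposed in [12, 13], and for a fixed pattern, (5) is the relaxation method for linear inequalities [14]. Our contribution is the convergence and capacity analysis in deep networks. Theorem 2 also gives a rigorous instance of the reduced interference reported when activity changes before plasticity [15].

**Memorization by gradient methods.** Standard convergence proofs for deep backpropagation use a width polynomial in $N$ [16]. Near-minimal parameter counts were obtained for one gradient step in two-layer networks with Gaussian inputs [17], and for smooth networks of fixed depth with random inputs [18]. Theorem 3 treats discontinuous neurons and deterministic inputs, and its capacity grows almost linearly with depth. As an existence result, it does not improve the logarithmic factors of [6] or the separation requirement of [7].

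**Origins of the proof ideas.** Das et al. [19] showed that deep random sign networks orthogonalize their inputs and make a few outputs nearly independent. Lemmas S1 and S6 are versions of these facts adapted to our needs. Random layers serve as preconditioners in [6], and Hebbian storage of sparse targets is analyzed in [20]. We count large interference terms through a restricted isometry, as in [21].

**Limitations.** The sensitivity that makes control cheap also erases similarity between inputs, so we do not expect these networks to generalize. The margin is of order $1/M$, which demands precise neurons, and our constants are far from practical. The encoder is not learned, and recurrent weights are not covered. The exact controller is a search procedure, not a neural dynamics. Finally, we do not know whether repeated online updates reach the capacity of Theorem 3 at every width.

**Concluding remarks.** Finite control was introduced in [8] to free local learning from infinitesimal signals. In the networks studied here, such signals carry no information, while finite control lets a Hebbian rule come within logarithmic factors of the storage capacity.

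# Supplementary Materials

## S1 Notation

Assumption 1 and $N\le M^2$ hold throughout.

| Notation | Meaning |
|---|---|
| $B=\lceil2^{25}3^m\Lambda\rceil$ | Number of alternatives the controller needs |
| $\tau=24B/M=\Theta(\Lambda\kappa)$ | Bound on the control norm |
| $b=\lceil5\tau^2/\kappa^2\rceil=O(\Lambda^2)$ | Bound on the number of reversed neurons |
| $\varepsilon=\kappa/\Lambda^3$ | Tolerated interference in online learning |
| $\mu=10\Lambda^2/\sqrt n$ | Bound on overlaps |
| $T=\lceil5\log n\rceil$ | Number of layers needed to decorrelate |

Constants $c,C>0$ depend only on $m$ and may change between lines. Asymptotic notation refers to $n\to\infty$, uniformly in $L$. An event is *negligible* if its probability is at most $e^{-c\Lambda^4}$. A union of $e^{O(\Lambda^3)}$ such events, with a common $c$, is negligible.

The *overlap* of two unit vectors is their inner product. They are *separated* if it is at most $1-2/n$ in absolute value. Two vectors of $\mathcal Q=\{\pm n^{-1/2}\}^n$ are separated unless they are equal or opposite.

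**Flip sets.** We describe patterns relative to $\theta_0$. For a set $F$ of hidden plastic neurons, run the initial network on $x$ and reverse the response of each neuron in $F$. Denote the resulting signs, activities and preactivations by $s(x,F)$, $a^\ell(x,F)$ and $z^\ell(x,F)=W_0^\ell a^{\ell-1}(x,F)$. We omit $x$ when it is fixed.

This is a bijection between flip sets and patterns. For a fixed $F$, the coordinates of $z(F)$ are independent standard Gaussians, because each layer receives a unit vector independent of its weights. We write $F_{\le\ell}$ for the part of $F$ in layers up to $\ell$. We call $F$ *short* if $|F|\le b$. There are $e^{O(\Lambda^3)}$ short sets.

## S2 Proofs

### S2.1 Proposition 1: first-order gradient

The cost $E_s(\theta)=\frac12\sum_{\ell,j}(\kappa-s^\ell_jz^\ell_j)_+^2$ of a fixed pattern is continuously differentiable, with $\nabla_{W^\ell}E_s=-\psi^\ell(a^{\ell-1})^\top$. Hence $\mathcal H=\min_sE_s$ is continuous, and it has the stated gradient wherever the minimizer is unique.

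Take $s\ne s'$, and a neuron at which they differ in the first layer where they differ. Both patterns give this neuron the same input $a$, hence the same preactivation $z$. As its weight vector moves along $a$, the difference $E_s-E_{s'}$ equals a constant plus or minus

$$\tfrac12\big[(\kappa-z)_+^2-(\kappa+z)_+^2\big].$$

This is strictly monotone in $z$. By Fubini's theorem, ties have measure zero. ∎

### S2.2 Random threshold layers decorrelate their inputs

**Lemma S1.** *Pass two separated unit vectors through at most $D+L$ independent Gaussian threshold layers of width $n$. After each layer, reverse at most $b$ prescribed coordinates of each vector. Outside a negligible event, the vectors stay separated, and their overlap is at most $\mu$ in absolute value from the $T$-th layer on.*

*Proof.* Condition on the inputs of a layer, with overlap $\rho$. By symmetry assume $\rho\ge0$, and let $h=(1-\rho)/2\ge1/n$. Each neuron independently gives the inputs different signs with probability

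$$\tfrac1\pi\arccos\rho=\tfrac2\pi\arcsin\sqrt h\ge\tfrac2\pi\sqrt h.$$

By the Chernoff and Hoeffding bounds, the fraction of such neurons is at least $0.5\sqrt h$, and the new overlap is within $0.1\mu$ of $\frac2\pi\arcsin\rho$. The failure probability is at most $e^{-c\sqrt n}+2e^{-\Lambda^4/2}$. The reversals change both quantities by $O(b/n)=o(n^{-1/2})$. The final overlap $\rho'$ therefore satisfies

$$\tfrac12(1-\rho')\ge0.4\sqrt h,\qquad\big|\rho'-\tfrac2\pi\arcsin\rho\big|\le0.15\mu.$$

If $h\le1/25$, then $1-|\rho|$ at least doubles. This case lasts at most $\log_2n$ layers. Otherwise $\rho\le0.92$, and convexity of the arcsine gives $|\rho'|\le0.81\rho+0.15\mu$. This case persists, and it brings the overlap permanently below $\mu$ within $3\log n$ further layers. A union bound over layers concludes. ∎

By a union bound, the following hold outside a negligible event, for all short $F,F'$ and all $0\le\ell\le L$:

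$$|\langle a^\ell(x_i,F),a^\ell(x_{i'},F')\rangle|\le\mu\quad\text{if }i\ne i', \tag{S1}$$

$$a^\ell(x_i,F)\text{ and }a^\ell(x_i,F')\text{ are separated if }F_{\le\ell}\ne F'_{\le\ell}. \tag{S2}$$

For (S2), start the lemma at the first layer where $F$ and $F'$ differ. There the activities differ in at least one and at most $2b<n$ coordinates.

**Gaussian comparison.** Consider $q\le2\Lambda^4$ unit vectors with overlaps at most $\mu$ in absolute value. Their Gram matrix $G$ has eigenvalues in $[1-q\mu,1+q\mu]$. The ratio of the densities of $\mathcal N(0,G)$ and $\mathcal N(0,(1+q\mu)\mathrm{Id})$ is thus at most

$$\Big(\frac{1+q\mu}{1-q\mu}\Big)^{q/2}\le2, \tag{S3}$$

since $q^2\mu=o(1)$. In particular, a fresh Gaussian neuron has $|z|\le\tau$ on all $q$ vectors with probability at most $(2\tau)^q$.

### S2.3 One of $B$ separated states reaches the target without control

**Lemma S2.** *Fix $\ell\le L-T$ and $B$ pairwise separated states in $\mathcal Q$. Propagate them freely from layer $\ell$ under $\theta_0$. With probability at least $1-M^{-7}$, for every label $y$, one of them has $|z|\ge2\kappa$ at all later hidden neurons and $y_jz_j^{L+1}\ge2\kappa$ at all outputs.*

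*Proof.* By Lemma S1, outside a negligible event, the states stay distinct and have overlaps at most $\mu$ in absolute value at layer $L$. Say that a hidden neuron *blocks* a state if it has $|z|<2\kappa$ along the propagation of that state.

*Few neurons block.* Given the earlier layers, each neuron independently blocks some state with probability at most $2B\kappa$. The number of blocking neurons is thus dominated by a binomial variable of mean $2^{-24}B$. It reaches $t=2^{-20}B$ with probability at most $(e/16)^t\le e^{-t}\le M^{-32}$.

*No neuron blocks many states.* A subspace of dimension $k$ contains at most $2^k$ points of $\mathcal Q$, since some $k$ coordinates determine its elements. A neuron that blocks more than $2^{19}$ states therefore blocks 20 whose presynaptic vectors are linearly independent.

The Gram determinant of 20 independent $\pm1$ vectors is a positive integer. After normalization, it is at least $n^{-20}$. The 20 preactivations thus have joint density at most $n^{10}$, and all lie in $(-2\kappa,2\kappa)$ with probability at most $(4\kappa)^{20}n^{10}\le M^{-10}$. A union bound over neurons and subsets gives $MB^{20}M^{-10}\le M^{-8}$.

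*An unblocked state has the correct label.* Outside these events, at least $B/2$ states are unblocked. Condition on all hidden layers and apply (S3) to each output neuron. Under the independent comparison law, each state has output $y$ with margin $2\kappa$ with probability at least $3^{-m}$. Some label is therefore missed with probability at most $4^m(1-3^{-m})^{B/2}\le M^{-8}$. ∎

### S2.4 Proposition 5: a short list contains the least control

Fix an input $x$. We build lists $\mathcal C_\ell$ of short flip sets contained in layers up to $\ell$, starting from $\mathcal C_0=\{\emptyset\}$. The *cost* of $F\in\mathcal C_\ell$ is the norm of its control (4) at $\theta_0$, restricted to layers up to $\ell$. For $0\le\ell<L$, proceed as follows.

- If $\ell\le L-T$, the *active* members of $\mathcal C_\ell$ are $\emptyset$ and the $B$ cheapest members, or all members if there are fewer. Ties are broken in a fixed order.
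- If $\ell>L-T$, all members are active.
- The list $\mathcal C_{\ell+1}$ consists of $\mathcal C_\ell$ and all short sets $F\cup J$, where $F$ is active and $J$ is a nonempty set of neurons of layer $\ell+1$ with $|z_j^{\ell+1}(F)|\le\tau$.

The list $\mathcal C_\ell$ depends only on the code and on layers $1,\dots,\ell$. If $F\in\mathcal C_L$, then $F_{\le\ell}\in\mathcal C_\ell$.

We use three further terms.

- A neuron $(\ell,j)$, possibly an output, is a *switch* for $x$ if $|z^\ell_j(F)|\le\tau$ for some $F\in\mathcal C_{\ell-1}$.
- Given a label, a neuron is *weak* for $F$ if $s^\ell_j(F)z^\ell_j(F)<2\kappa$, with $s^{L+1}=y$.
- Weights $\theta$ are *close on $x$* if $\|(W^\ell-W_0^\ell)a^{\ell-1}(F)\|_\infty\le\varepsilon$ for all short $F$ and all $1\le\ell\le L+1$.

**Lemma S3.** *For each input, with probability at least $1-M^{-5}$, the following hold for every label.*

*(a) Every short flip set has $O(\Lambda^3)$ weak neurons.*

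*(b) At $\theta_0$, the trial-and-error controller succeeds within $B$ trials. Its flip set lies in $\mathcal C_L$ and its control has norm at most $\tau/2$.*

*(c) At every $\theta$ that is close on $x$, every least control has norm at most $\tau$ and flip set in $\mathcal C_L$.*

*Proof.* We work on the event (S2).

(a) For fixed $F$, the number of hidden neurons with $|z(F)|<2\kappa$ is binomial with mean below 1. It exceeds $(|F|+7)\Lambda$ with probability at most $M^{-|F|-7}$. These probabilities sum over all $F$ to at most $eM^{-7}$. Every weak neuron is one of these, a flipped neuron or an output, which proves (a).

(b) The first $L-T$ layers contain at least $M/2$ neurons. Each independently has $|z(\emptyset)|\le\tau/4$ with probability at least $\tau/6$. The expected number of such neurons is at least $2B$, so there are at least $B$ except with probability $e^{-B/4}$.

Flipping the first $B$ of them, one at a time, gives $B$ separated states at layer $L-T$. These states are independent of later layers. By Lemma S2, one of them yields the label, so the controller stops within $B$ trials. Its flip set is in $\mathcal C_L$ because $\emptyset$ is always active. By the count in (a), its control has norm at most

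$$\tau/4+\kappa+\kappa\sqrt{8\Lambda+m}\le\tau/2.$$

(c) For each $\ell\le L-T$ with $|\mathcal C_\ell|\ge B$, apply Lemma S2 to the $B$ cheapest members, conditionally on layers up to $\ell$. All failure probabilities in this proof then sum to at most $M^{-5}$. The remaining argument is deterministic.

For short $F$, let $\psi(F)$ and $\psi'(F)$ be the controls of its pattern at $\theta_0$ and at $\theta$. They differ by at most $\varepsilon$ per coordinate, and both vanish outside the weak neurons. Hence

$$\|\psi(F)-\psi'(F)\|\le\delta:=C\kappa\Lambda^{-3/2}. \tag{S4}$$

With (b), this shows that a least control at $\theta$ has norm at most $\tau$.

Let $F$ be its flip set. Suppose $|F|>b$, and consider its first $b$ flips in layer order. Their presynaptic activities are those of short sets, so each needs a control of size at least $\kappa+|z|-\varepsilon\ge\kappa/2$. This contradicts $b\kappa^2/4>\tau^2$. Thus $F$ is short, and the same lower bound shows that every flipped neuron has $|z|\le\tau$.

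We now prove $F_{\le\ell}\in\mathcal C_\ell$ by induction. The step can fail only if $F$ flips a neuron in layer $\ell+1$ while $F_{\le\ell}$ is inactive. In that case $\ell\le L-T$, and each of the $B$ cheapest members costs no more than $F_{\le\ell}$. One of them, $F'$, reaches the label with margin $2\kappa$ at $\theta_0$, so it needs no control after layer $\ell$ at $\theta$. Applying (S4) twice gives

$$\|\psi'(F')\|^2\le\big(\|\psi'_{\le\ell}(F)\|+2\delta\big)^2\le\|\psi'(F)\|^2-\kappa^2/4+4\delta\tau+4\delta^2.$$

Since $\delta\tau=O(\kappa^2\Lambda^{-1/2})$, this contradicts the optimality of $F$. ∎

**Lemma S4.** *For each input, $\mathbb E|\mathcal C_L|=O(\Lambda^2)$. Outside a negligible event, every neuron is a switch for at most $C(N\Lambda^3/M+\Lambda^4)$ inputs.*

*Proof.* Let $q=\lceil\Lambda^4\rceil$ and fix a set $S$ of at most $q$ inputs. Let $K_i^\ell=|\mathcal C_\ell(x_i)|$, and let $A_i^\ell$ be the number of active members. Let $\chi_\ell$ indicate that (S1) holds up to layer $\ell$.

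Condition on layers up to $\ell$, with $\chi_\ell=1$, and write $\mathbb E_\ell$ for the conditional expectation. For each $i$ in a subset $S'\subseteq S$, choose an active $F_i$ and a nonempty set $J_i$ of neurons in the next layer. By (S3) and the independence of neurons, all the sets $F_i\cup J_i$ are added with probability at most $\prod_{i\in S'}(2\tau)^{|J_i|}$. Summing over these choices gives

$$\mathbb E_\ell\prod_{i\in S'}(K_i^{\ell+1}-K_i^\ell)\le\prod_{i\in S'}\lambda A_i^\ell,\qquad\lambda=(1+2\tau)^n-1=O(\Lambda/L).$$

Expanding the product, we obtain for any $t\ge0$

$$\mathbb E_\ell\prod_{i\in S}(K_i^{\ell+1}+t)\le\prod_{i\in S}(K_i^\ell+t+\lambda A_i^\ell).$$

Iterate backwards from $t=0$, using $\chi_{\ell+1}\le\chi_\ell$. In the last layers, at most $T$ in number, $A_i^\ell=K_i^\ell$. In all earlier layers, $A_i^\ell\le B+1$. As $\lambda T=o(1)$,

$$\mathbb E\Big[\chi_\ell\prod_{i\in S}K_i^\ell\Big]\le\Big[(1+\lambda)^T\big(1+L\lambda(B+1)\big)\Big]^{|S|}\le(C\Lambda^2)^{|S|}.$$

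For a single input the indicator is unnecessary, which proves the first claim.

Now fix a neuron in layer $\ell+1$. By (S3) again, the probability that $\chi_\ell=1$ and that it is a switch for all of $S$ is at most $p^{|S|}$, with $p=C\Lambda^3/M$. The number $Y$ of inputs for which it is a switch thus satisfies $\mathbb E[\chi_\ell\binom Yq]\le(Np)^q/q!$. If $Y\ge q+eNp$, then $\binom Yq\ge(eNp)^q/q!$. By Markov's inequality, this occurs together with $\chi_\ell=1$ with probability at most $e^{-q}$. A union bound over neurons concludes. ∎

Building $\mathcal C_L$ takes one forward pass per member. Proposition 5 follows from Lemmas S3 and S4 at $\theta_0$, and from the next section at later weights.

### S2.5 Theorem 2: learning without forgetting

We work on the event where (S1), Lemma S4, and Lemma S3 for all inputs hold. It has probability at least $1-1/M$ and does not depend on labels or batches.

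Consider an example $i$ that has already been presented. Let $s_i$ be the pattern used at its first presentation, $a_i$ its activities and $z_i$ its preactivations at $\theta_0$. Let $u_i$ be the sum of all controls applied to this example so far.

We prove by induction that all its presentations used $s_i$, that the corresponding flip set lies in $\mathcal C_L(x_i)$, and that at every neuron

$$s_iz_i\ge-\tau,\qquad(\kappa-\varepsilon-s_iz_i)_+\le s_iu_i\le(\kappa+\varepsilon-s_iz_i)_+. \tag{S5}$$

*Interference is small.* By the induction hypothesis,

$$W^\ell=W_0^\ell+\sum_iu_i^\ell(a_i^{\ell-1})^\top.$$

The entries of $u_i$ have size at most $2\tau$. They are nonzero only where $-\tau\le s_iz_i<2\kappa$, hence only at switches for $x_i$. Fix an input, a short flip set and a neuron. By (S1) and Lemma S4, all other examples together change its preactivation by at most

$$C\Big(\frac{N\Lambda^3}M+\Lambda^4\Big)\,2\tau\mu=O(\kappa\Lambda^{-4})\le\varepsilon. \tag{S6}$$

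*New examples.* By (S6), the weights are close on any input not yet presented. Lemma S3(c) gives a flip set in $\mathcal C_L$ and a control of norm at most $\tau$. The latter implies $s_iz_i\ge\kappa-\varepsilon-\tau\ge-\tau$.

*Old examples.* Activities have unit norm, so the current preactivations along $s_i$ are $z_i+u_i+e_i$, with $\|e_i\|_\infty\le\varepsilon$. By (S5), they have the signs $s_i$ with margin at least $\kappa-2\varepsilon>0$. Layer by layer, the free network therefore reproduces $s_i$ and outputs $y_i$.

The control now needed for $s_i$ has entries of size at most $2\varepsilon$ and is supported on weak neurons. Its norm is $o(\kappa)$ by Lemma S3(a). Any other pattern needs a control of size at least $\kappa$ in the first layer where it differs from $s_i$. Hence $s_i$ is again the optimal pattern.

*The update.* Set $u_i=0$ for a new example. For every example in the batch, (4) gives the coordinatewise update

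$$s_iu_i\leftarrow\max\{s_iu_i,\ \kappa-s_iz_i-s_ie_i\},\qquad|e_i|\le\varepsilon.$$

The result satisfies (S5). This completes the induction and proves the first claim.

Each coordinate of $s_iu_i$ is nondecreasing and bounded. The weights therefore converge, and the applied controls tend to zero. If each example recurs infinitely often, continuity of $\mathcal H$ gives $\mathcal H=0$ on every example at the limit. ∎

### S2.6 Theorems 3 and 6: interference cancels

We first bound the interference for random inputs. We then transfer the bound to arbitrary inputs through its moments, each term of which involves only a few examples.

**Lemma S5.** *Let $k=\lfloor n/\Lambda^4\rfloor$, and draw $e^{O(\Lambda^3)}$ inputs independently and uniformly from $\mathcal Q$. The following holds outside a negligible event. For any choice of at most $k$ inputs, one short flip set for each, and any $0\le\ell\le L$, the Gram matrix $G$ of their activities at layer $\ell$ satisfies $\|G-\mathrm{Id}\|\le1/2$.*

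*Proof.* Fix the indices and the flip sets, and suppose the bound holds at the input of some layer. Before flips, that layer produces $n$ independent rows $\xi=\operatorname{sgn}g$, with $g\sim\mathcal N(0,G)$. We have

$$\mathbb E\,\xi\xi^\top=\mathrm{Id}+\tfrac2\pi\arcsin[G-\mathrm{Id}],$$

with the arcsine taken entrywise. Its Taylor coefficients are nonnegative, and the operator norm is submultiplicative for entrywise products. Hence $\|\mathbb E\,\xi\xi^\top-\mathrm{Id}\|\le\frac2\pi\arcsin\frac12=\frac13$.

Write $g=g'/\sqrt2+Hg''$, with $g',g''$ independent standard Gaussian vectors and $HH^\top=G-\mathrm{Id}/2$. Then $\|H\|\le1$. Given $g''$, the coordinates of $\xi$ are independent, so Hoeffding's lemma gives

$$\mathbb E\big[e^{\langle v,\xi\rangle}\mid g''\big]\le\exp\big(\tfrac12\|v\|^2+\langle v,\operatorname{erf}(Hg'')\rangle\big).$$

The last inner product is odd and $\frac2{\sqrt\pi}\|v\|$-Lipschitz in $g''$. Gaussian concentration yields $\mathbb Ee^{\langle v,\xi\rangle}\le e^{2\|v\|^2}$.

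For $n$ independent copies of such a vector, in dimension at most $cn$, the empirical second moment is within $1/20$ of its mean in operator norm with probability at least $1-2e^{-cn}$ [22, Theorem 5.39 and Remark 5.40]. The flips change the matrix of activities by at most $2\sqrt{kb/n}=o(1)$ in Frobenius norm. As $1/3+1/20<1/2$, the bound propagates to the next layer.

The inputs themselves are covered by the same argument with $G=\mathrm{Id}$. A union bound over layers and the $e^{O(k\Lambda^3)}=e^{o(n)}$ choices concludes. ∎

**Lemma S6.** *Let $q\le9\Lambda$, and take two $q$-tuples of pairwise separated unit vectors, possibly in different dimensions. Under a random encoder, the laws of their tuples of codes are within $e^{-c\Lambda^3}$ in total variation.*

*Proof.* The $n\times q$ sign matrices of successive layers form a Markov chain. Given the previous Gram matrix $G$, the rows are independent copies of $\operatorname{sgn}g$, with $g\sim\mathcal N(0,G)$. Call $G$ *good* if its off-diagonal entries are at most $\mu$ in absolute value. By Lemma S1, both chains are good from layer $T$ on, outside a negligible event.

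For good $G,G'$, let $\gamma=\|G-G'\|_F\le2q\mu$. The eigenvalues $\lambda_j$ of $G'^{-1/2}GG'^{-1/2}$ are $1+o(1)$, so

$$\mathrm{KL}\big(\mathcal N(0,G)\,\|\,\mathcal N(0,G')\big)=\tfrac12\sum_j(\lambda_j-1-\log\lambda_j)\le\tfrac12\sum_j(\lambda_j-1)^2\le2\gamma^2.$$

By Pinsker's inequality, single rows are within $\gamma$ in total variation, and whole matrices are within $\sqrt n\,\gamma$.

Suppose we couple corresponding rows optimally, independently across rows. Each entry of the new Gram difference then has variance at most $4\gamma/n$. The matrix of its means has squared Frobenius norm at most $\gamma^2/2$, since $\frac2\pi\arcsin$ is $2^{-1/2}$-Lipschitz on $[-\mu,\mu]$. Thus

$$\mathbb E\,\gamma_{\rm new}^2\le\tfrac12\gamma^2+8q^3\mu/n.$$

A *round* consists of $\lceil\log_2n\rceil$ such steps, followed by an optimal coupling of the whole matrices. Start a round from any good pair, and let $\chi$ indicate that both chains stay good until its last step. Just before that step, the recursion gives $n\,\mathbb E[\chi\gamma^2]\le20q^3\mu$. The chains therefore stay good and fail to meet with probability at most $\sqrt{20q^3\mu}\le n^{-1/5}$.

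Once they meet, we keep them together. There are at least $c\Lambda^3/\log n$ rounds after layer $T$, which gives the claim. ∎

*Proof of Theorems 3 and 6.* Consider either controller at $\theta_0$. Ties have probability zero by Proposition 1, so we may fix how they are broken. We truncate the controller as follows. If it fails, if its norm exceeds $\tau$, or if its flip set is outside $\mathcal C_L$, we replace its control by zero and its flip set by $\emptyset$. By Lemma S3, this affects none of the $N$ examples, except with probability $M^{-3}$.

The truncated control is a function of the code, the label and $\theta_0$. It always has norm at most $\tau$ and a short flip set, and it is supported on switches.

Fix a batch $\{1,\dots,t\}$, a neuron $(\ell,j)$, and an example in the batch, which we relabel as example 1. The interference it receives is

$$X=\langle\Delta,a_1^{\ell-1}\rangle,\qquad\Delta=\sum_{i=2}^t\psi_{i,j}^\ell\,a_i^{\ell-1}.$$

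We always have $|X|\le N\tau\le M^3\kappa$. Let $r=2\lceil4\Lambda\rceil$.

*Random inputs.* First replace the inputs by independent uniform vectors of $\mathcal Q$, keeping the labels. Draw $N'=\lceil e^{\Lambda^3}\rceil$ further *ghost* inputs. They all carry the label $y_1$ and do not contribute to $\Delta$. Outside a negligible event, the original inputs are separated and satisfy Lemma S4, and Lemma S5 holds for all inputs together.

On this event, $\Delta$ has $O(n/\Lambda^7)\le k$ nonzero terms. Lemma S5 gives

$$\|\Delta\|^2=O(\tau^2n/\Lambda^7)=O(\kappa^2n/\Lambda^5).$$

Suppose $k$ ghosts had controlled activities $a$ at layer $\ell-1$ with $|\langle\Delta,a\rangle|>\kappa/6$. Lemma S5 would give $k\kappa^2/36\le\frac32\|\Delta\|^2$. This is impossible, as $k=\lfloor n/\Lambda^4\rfloor$.

For each ghost, $\langle\Delta,a\rangle$ has the same law as $X$. Averaging over ghosts therefore gives

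$$\mathbb P(|X|>\kappa/6)\le k/N'+e^{-c\Lambda^4}\le e^{-\Lambda^3/2}.$$

Since $(6M^3)^r=e^{O(\Lambda^2)}$, it follows that $\mathbb EX^r\le2(\kappa/6)^r$.

*Arbitrary inputs.* Expand $X^r$ into at most $N^r$ terms. Each is bounded by $\tau^r$ and depends only on $\theta_0$ and on at most $r+1\le9\Lambda$ codes. The codes are independent of $\theta_0$. By Lemma S6, replacing the random inputs by the given ones changes $\mathbb EX^r$ by at most

$$2(N\tau)^re^{-c\Lambda^3}\le(\kappa/6)^r.$$

For the given inputs, we thus have $\mathbb EX^r\le3(\kappa/6)^r$. Markov's inequality yields

$$\mathbb P(|X|>\kappa/2)\le3^{1-r}\le M^{-8}.$$

*Conclusion.* There are at most $N^2(M+m)\le2M^5$ choices of batch, example and neuron. With probability at least $1-3M^{-3}$, no truncation occurs and all interference terms have size at most $\kappa/2$.

After the step, the preactivation of a neuron along the controlled pattern of an example is $z+\psi+X$. By (4), $s(z+\psi)\ge\kappa$, so $s(z+\psi+X)\ge\kappa/2$. By induction over layers, the free network reproduces this pattern and outputs the correct label. The bound on the number of trials is Lemma S3(b). ∎

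### S2.7 Proposition 4: many neurons must change

Let $K=\min\{\lfloor N/(10n\Lambda)\rfloor,M+m\}$. There are at most $(M+m)^K$ sets of $K$ neurons. Fix one, and choose the new weights of its neurons in layer order.

Given its inputs on the $N$ examples, a threshold neuron with $n$ weights realizes at most $(N+1)^n$ sign vectors, by Sauer's lemma. The responses of all unchanged neurons are determined. The number of labelings reachable by changing at most $K$ neurons is thus at most

$$\big[(M+m)(N+1)^n\big]^K\le e^{3n\Lambda K}\le e^{0.3N}\le2^{N/2}.$$

There are at least $2^N$ labelings, which proves the claim. ∎
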